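# Branching processes under several rhythms: the sharpest possible onset of survival

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the extinction rate of a branching process oscillates at one fixed frequency, the ultimate survival probability grows linearly with the distance $|r|$ from the critical point. We determine how much steeper this onset can be under a zero-mean quasi-periodic modulation with $d$ rationally independent frequencies. For offspring distributions of finite variance and modulations bounded in $C^\alpha$ with $\alpha>2^{d-1}$, the survival probability is at most a constant times $|r|^{1/2^d}$, uniformly in the frequencies and phases. A sum of $d$ sinusoids with frequencies tuned to $r$ attains this bound, and the bound fails for every $\alpha<2^{d-1}$. If the modulation is held fixed as $r\to0$, still with $\alpha>2^{d-1}$, the exponent improves to $1/2^{d-1}$. Suitable analytic modulations attain that exponent along a sequence of values of $r$. The same exponents give the slowest possible divergence of the mean avalanche size on the subcritical side.

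## I. Introduction

Electrode arrays on cortical tissue record activity in bursts, known as *neuronal avalanches*, whose sizes are broadly distributed [1]. The same tissue produces rhythms, several at a time and in widely separated frequency bands [2], and rhythms leave a visible mark on the avalanches [3].

A common model of the avalanches is a *branching process*, in which particles multiply or disappear independently. Its distance from criticality is measured by the mass $r$. With constant rates, the mean avalanche size diverges like $1/r$ for $r>0$. For $r<0$, the probability $P_\infty$ that an avalanche never ends grows like $|r|$ [4].

Pausch, Garcia-Millan and Pruessner [5] added a rhythm to this model by modulating the extinction rate with one sinusoid of amplitude $A$. They found that the critical point stays at $r=0$ and that the onset of survival stays linear. They also noticed that, when the angular frequency is set equal to $|r|$, their perturbation theory gives

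$$P_\infty=\frac{|r|}{q_2}+\frac{As}{2q_2}+O(A^2),\tag{1}$$

where $s$ and $q_2$ are rates defined below. This expression appears to jump at the critical point, which they attribute to the order of limits. How abrupt can a rhythm really make the transition? How much more can several rhythms achieve together?

For binary branching with time-dependent rates, Kendall [6] expressed $P_\infty$ through an integral, and bounds of the same kind hold for other offspring distributions [7]. Random modulations and aperiodic substitution sequences can change critical behaviour [8,9]. For quasi-periodic modulations, the closest earlier work concerns Kozlov's problem, which asks whether the integral of a zero-mean quasi-periodic function keeps returning close to zero [10]. Poincaré's example shows that continuity is not enough [11]. Konyagin [12] proved recurrence for sufficiently smooth odd functions, and Moshchevitin [13] for all sufficiently smooth functions. With Kendall's formula, these theorems exclude a jump for a fixed, sufficiently smooth modulation. To our knowledge, no rate valid for arbitrary frequencies has been obtained, nor any bound that allows them to depend on $r$ as in Eq. (1).

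In this paper we find the optimal rate in both settings. Each additional rhythm can halve the exponent, and under our smoothness assumption it can do no more. We define the model in Sec. II, state the bound and the matching examples in Sec. III, and treat two further observables in Sec. IV. We conclude in Sec. V. Proofs of the theorems are in the Appendices.

## II. Model

Each particle is replaced by $k\ge2$ particles at rate $sp_k$, where $(p_k)_{k\ge0}$ is a probability distribution with finite variance. It disappears at rate

$$\epsilon(t)=s\big(p_0-Af(\nu t)\big).\tag{2}$$

Here $A>0$, the function $f$ is real and continuous on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with mean zero, and $\nu\in\mathbb R^d$ has rationally independent components. We call $(f,\nu)$ the *drive*. Initial phases are absorbed into $f$. We assume $\epsilon\ge0$, which holds if $A\sup|f|\le p_0$. The particle number starts at $N(0)=1$.

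The relevant rates are

$$r=s\Big(1-\sum_k kp_k\Big),\qquad q_*=s\sum_{k\ge2}(k-1)p_k,\qquad q_2=s\sum_{k\ge2}\binom k2p_k .$$

When we let $r\to0$, we keep $A$ and $s$ fixed, and $q_*$ and $q_2$ bounded away from $0$ and $\infty$. The model of [5] has $d=1$, $f(\theta)=\sin2\pi\theta$ and binary branching, for which $q_*=q_2$.

We measure time in units of $1/(As)$ and set $\rho=|r|/(As)$ and $\omega=\nu/(As)$. Our results all concern the integral

$$J=\int_0^\infty e^{-W(t)}\,dt,\qquad W(t)=\rho t+\int_0^tf(\omega t')\,dt' .\tag{3}$$

By Weyl's equidistribution theorem $W(t)/t\to\rho$, so $J$ is finite for $\rho>0$. For $r<0$, App. A gives

$$\frac{As}{q_2J}\le P_\infty\le\frac{As}{q_*J}.\tag{4}$$

We write $\|f\|_\alpha$ for the Hölder norm of $C^\alpha(\mathbb T^d)$, which includes $\sup|f|$. A finite norm larger than $1$ can be absorbed into $A$.

## III. Survival Probability

### A. Upper Bound

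For $0<\rho\le1$ and $0\le\Omega\le1$, define

$$\Phi(\rho,\Omega)=\min\Big\{\rho^{1/2^d},\ \Omega^{-1/2}\rho^{1/2^{d-1}}\Big\}.$$

The parameter $\Omega$ will be a lower bound on the length of the frequency vector. The choice $\Omega=0$ imposes no restriction and gives $\Phi=\rho^{1/2^d}$.

**Theorem 1.** *Let $d\ge1$ and $\alpha>2^{d-1}$. There is a constant $C=C(d,\alpha)$ such that*

$$1/J\le C\,\Phi(\rho,\Omega)$$

*for all $0<\rho\le1$, all $0\le\Omega\le1$ and all drives with $\|f\|_\alpha\le1$ and $|\omega|\ge\Omega$. In particular, for $\|f\|_\alpha\le1$ and $-As\le r<0$,*

$$P_\infty\le C\,\frac{As}{q_*}\left(\frac{|r|}{As}\right)^{1/2^d}.\tag{5}$$

No Diophantine condition is imposed. The drive may contain all the combination frequencies $m\cdot\nu$ with $m\in\mathbb Z^d$, and these may be arbitrarily slow. Only the number of independent frequencies enters the exponent.

### B. Pure Tones

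Theorem 1 is sharp up to its constant over the whole range of $\rho$ and $\Omega$.

**Theorem 2.** *Let $f(\theta)=a_0\sum_{k=1}^d\sin2\pi\theta_k$ with $a_0>0$. For all $0<\rho\le1$ and $0\le\Omega\le1$, there are rationally independent frequencies with $|\omega|\ge\Omega$ such that $1/J\ge c\,\Phi(\rho,\Omega)$, where $c=c(d,a_0)>0$.*

The mechanism is a relay. A slow tone of frequency $\omega_1$ needs a time of order $\omega_1^{-1/2}$ to raise the population, and an avalanche lasts that long with probability of order $\omega_1^{1/2}$. The avalanche is then safe until time $1/\omega_1$, when the tone has undone its own effect. By then a second tone of frequency $\omega_1^2$ has taken over, and it protects the avalanche until time $1/\omega_1^2$. After $d$ tones, a mass as small as $\rho=\omega_1^{2^{d-1}}$ completes the relay.

For $d=1$, this settles the situation in Eq. (1). At angular frequency $|r|\le As$, Theorem 1 and Lemma 5 show that $P_\infty$ is of order $\sqrt{As|r|}/q_2$. The onset is continuous, with infinite slope.

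### C. Fixed Drives

The frequencies in Theorem 2 depend on $r$. For a drive that does not, we consider the lower critical exponent

$$\beta=\liminf_{r\uparrow0}\frac{\log P_\infty}{\log|r|}.$$

If the integral of the drive is bounded, as it is for $d=1$, then $\beta=1$ by Eqs. (3) and (4).

**Theorem 3.** *Let $d\ge2$. Every fixed drive with $f\in C^\alpha$, $\alpha>2^{d-1}$, has $\beta\ge1/2^{d-1}$. For every $\nu$ in a dense $G_\delta$ subset of $\mathbb R^d$, there is a real-analytic $f$ with $\beta=1/2^{d-1}$ at every admissible amplitude $A>0$.*

The linear onset of [5] can therefore fail with two fixed frequencies, however weak and smooth the modulation. By density, all $d$ frequencies may lie in one narrow band. The relay is then run by their combination tones.

### D. Rough Drives

The smoothness required in Theorem 1 grows exponentially with $d$, and this cannot be avoided.

**Theorem 4.** *(a) Let $0<\alpha<2^{d-1}$. Along a sequence $\rho\to0$ there are drives, depending on $\rho$, with $\|f\|_\alpha\le1$ and $1/J\ge c\rho^{b}$. Here $c=c(d,\alpha)>0$ and*

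$$b=\frac1{2^{d+1}-2\alpha}\quad(d\ge2),\qquad b=\frac{1+\alpha}4\quad(d=1).$$

*In both cases $b<1/2^d$.*

*(b) Let $d\ge2$ and $2^{d-2}<\alpha\le2^{d-1}$. For every $b<1/2^{d-1}-1/(2\alpha)$, all drives with $\|f\|_\alpha\le1$ satisfy $1/J\le C(d,\alpha,b)\rho^b$ for $0<\rho\le1$.*

For $d\ge2$, the supremum of the exponents valid uniformly over the unit ball of $C^\alpha$ thus equals $1/2^d$ if and only if $\alpha\ge2^{d-1}$.

## IV. Further Observables

### A. Mean Avalanche Size

For $r>0$, let $S=s\int_0^\infty N(t)\,dt$ be the size of the avalanche. The mean particle number is

$$\mu(t)=\mathbb E[N(t)]=\exp\Big(-rt+As\int_0^tf(\nu t')\,dt'\Big).\tag{6}$$

Hence $\mathbb E[S]=J/A$, with $J$ evaluated for $-f$. Under the assumptions of Theorem 1,

$$\mathbb E[S]\ge\frac1{CA}\left(\frac{As}{r}\right)^{1/2^d}\qquad(0<r\le As).$$

Pure tones attain this order by Theorem 2, after a change of sign. Theorems 3 and 4 carry over in the same way.

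### B. Average over the Initial Time

For binary branching with $r<0$, App. A shows that an avalanche started at $t_0$ survives with probability

$$P_\infty(t_0)=-\frac1{q_2}\frac{d}{dt_0}\log\int_{t_0}^\infty\frac{dt}{\mu(t)} .$$

Since $t^{-1}\log\mu(t)\to|r|$, the long-time average of $P_\infty(t_0)$ is exactly $|r|/q_2$. This is the familiar mean-value identity for the logistic equation. A drive therefore only redistributes survival among initial times. Theorems 1 and 2 determine how high the resulting peaks can be.

## V. Discussion and Conclusion

For the theory of stochastic processes, the main result is a sharp limit on how far a smooth modulation with $d$ frequencies can steepen the transition. The exponent $1$ can fall to $1/2^{d-1}$ for a fixed drive and to $1/2^d$ for a tuned one, and no further. Theorem 1 is also a quantitative counterpart of the recurrence theorems [12,13]. It gives the slowest rate at which the Laplace transform of $\exp(-\int_0^tf)$ can diverge at the origin. We have not determined the exact exponent for $\alpha<2^{d-1}$, and we show the smoothness assumption to be necessary only for the uniform bound.

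For neuronal avalanches, the results concern avalanches triggered at a fixed phase of ongoing rhythms. In the model, a few rhythms on separated time scales can make their mean size and survival probability depend very weakly on the distance from criticality. With three tones the exponent is already $1/8$. This requires a favourable phase and suitable frequencies, and we make no claim that cortical rhythms realise the extreme case.

## Appendix A: Reduction to an integral

The following is the standard argument behind [6,7]. Let $u(t)=P(N(T)>0\mid N(t)=1)$, which is positive. The backward equation is

$$-u'=\frac{\mu'}{\mu}u-h(u),\qquad h(u)=s\sum_{k\ge2}p_k\big[(1-u)^k-1+ku\big],$$

with $u(T)=1$. The bracket equals $u^2\sum_{j=0}^{k-2}(k-1-j)(1-u)^j$, so $q_*\le h(u)/u^2\le q_2$. Differentiating $1/(\mu u)$ and integrating over $[0,T]$ gives

$$\frac1{u(0)}=\frac1{\mu(T)}+\int_0^T\frac{h(u)}{u^2}\frac{dt}{\mu(t)} .$$

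For $r<0$ we have $\mu(T)\to\infty$ and $\int_0^\infty dt/\mu=J/(As)$. Letting $T\to\infty$ proves Eq. (4).

## Appendix B: Derivation of the upper bound

We construct a set of almost periods on which $W$ is nearly additive. If $J$ is small, $W$ exceeds $1$ at an early almost period, and it then grows in proportion to the number of almost periods. A lower bound on their density thus gives a lower bound on the slope $\rho$. The tolerances that define an almost period will depend on this same number.

Fix $\gamma$ with $1<\gamma<\alpha$. Constants $c,C>0$ depend only on $d,\alpha,\gamma$. We write $e(x)=e^{2\pi ix}$, and $\|x\|$ for the distance from $x$ to the nearest integer.

### 1. Normalisation

The function $W$ attains its minimum over $[0,\infty)$ at some $t_*$, and $W(t_*)\le0$. Translating $f$ by $\omega t_*$ replaces $W(t)$ by $W(t_*+t)-W(t_*)$ and does not increase $J$. We may therefore assume that

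$$W\ge0\quad\text{on }[0,\infty).\tag{B1}$$

Since $|W'|\le2$, we have $J\ge1/2$. Put $M=\lfloor e^3J\rfloor+1$, so that $2\le M\le CJ$. If $W(t)\le1$, the interval $[t,t+1]$ contributes at least $e^{-3}$ to $J$. Consequently,

$$\text{among any }M\text{ times in }[0,\infty)\text{ at mutual distances}\ge1,\text{ one has }W>1.\tag{B2}$$

### 2. Frequency bands

Fix a smooth even function $\psi$, supported in $1/2\le|x|\le2$, with $\sum_{j\in\mathbb Z}\psi(2^{-j}x)=1$ for $x\ne0$. For $H=1,2,4,\dots$, let $f_H$ have Fourier coefficients $\psi(|m|/H)\hat f(m)$. The standard Littlewood–Paley estimate gives $\sup|f_H|\le CH^{-\alpha}$, and $f=\sum_Hf_H$ uniformly.

A *band* is a pair $b=(H_b,\Lambda_b)=(H,\Lambda)$, with $H$ as above and $\Lambda\in2^{\mathbb Z}$, for which the set

$$\mathcal M_b=\{m\in\mathbb Z^d:\ |m|\le2H,\ \Lambda/2\le|m\cdot\omega|\le2\Lambda\}$$

is not empty. In particular $\Lambda\le4H|\omega|$. Define

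$$G_b(\theta)=\sum_{m\in\mathcal M_b}\frac{\psi(m\cdot\omega/\Lambda)}{2\pi i\,m\cdot\omega}\,\hat f_H(m)\,e(m\cdot\theta).$$

This is the convolution of $f_H$, along the flow $\theta+\omega t$, with a kernel of $L^1$ norm $C/\Lambda$. Therefore

$$\sup|G_b|\le\frac{CH_b^{-\alpha}}{\Lambda_b},\qquad W(t)=\rho t+\sum_b\big[G_b(\omega t)-G_b(0)\big],\tag{B3}$$

where we sum first over $\Lambda$ and then over $H$.

There are at most $C\log(2H)$ bands with a given $H$. To see this, order them by $\Lambda$ and pick one vector from every third band. The $k$ vectors obtained have values $|m\cdot\omega|$ that at least double at each step, so their $2^k$ subset sums are distinct. Hence $2^k\le(4kH+1)^d$, which proves the claim. It follows that

$$\sum_bH_b^{\gamma-\alpha}\le C.\tag{B4}$$

We also need an inequality of Bernstein type. Let $G$ be a trigonometric polynomial, and suppose that $\|m\cdot y\|\le\eta$ for every $m$ in its spectrum. Then

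$$\sup|G(\cdot+y)-G|\le C\eta\sup|G|.\tag{B5}$$

This is trivial for $\eta=0$ or $\eta>1/4$. Otherwise, take a Schwartz function $\chi$ whose Fourier transform is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Poisson summation gives $e(\xi z)=\eta\sum_{k\in\mathbb Z}e(\xi k)\chi(\eta(z-k))$ for $|\xi|\le\eta$. Using $z=1$ and $z=0$,

$$G(\theta+y)-G(\theta)=\eta\sum_kG(\theta+ky)\big[\chi(\eta-\eta k)-\chi(-\eta k)\big].$$

The absolute values of the brackets sum to at most $\int|\chi'|$, which proves (B5).

### 3. Almost periods

Given a time $T_b>0$ for each band, define the closed symmetric set

$$\mathcal B=\{t\in\mathbb R:\ \|m\cdot\omega t\|\le2\Lambda_bT_b\ \text{ for all }b\text{ and all }m\in\mathcal M_b\}.$$

The conditions of band $b$ hold automatically for $|t|\le T_b$. Call a set of times *admissible* if its points are at mutual distances at least $1$ and all their differences lie in $\mathcal B$. Let $R(T)$ be the largest size of an admissible subset of $[0,T]$, and put

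$$U(T)=\max\{1,R(T)/M\}.$$

Let $\zeta=\zeta(d,\alpha,\gamma)>0$ be the small constant chosen in Lemma 4.

**Lemma 1.** *The times $T_b$ can be chosen so that only finitely many lie below any given bound and*

$$\Lambda_bT_b^2=\zeta H_b^\gamma\,U(T_b)\quad\text{for all }b.\tag{B6}$$

*Proof.* We treat the bands one at a time. At each stage, let $\tilde U$ be defined like $U$, using only the bands already treated. For each remaining band, put

$$t_b=\inf\{T>0:\Lambda_bT^2\ge\zeta H_b^\gamma\tilde U(T)\}.$$

Because $\tilde U$ is nondecreasing, equality holds at $T=t_b$. Since $1\le\tilde U(T)\le1+T$, the time $t_b$ has an upper bound that does not depend on the stage, and $t_b^2\ge\zeta H_b^{\gamma-1}/(4|\omega|)$. This lower bound tends to infinity with $H_b$, so some remaining band has the smallest $t_b$. We treat that band next and set $T_b=t_b$.

Doing so leaves $\tilde U$ unchanged on $[0,T_b]$. The chosen times are therefore nondecreasing, and later stages preserve (B6). The lower bound makes them tend to infinity, and the upper bound then ensures that every band is treated. ∎

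Let $T_{\min}$ be the smallest $T_b$, and put $\kappa=1+1/(|\omega|T_{\min})$. No condition restricts $[0,T_{\min}]$, so $R(T_{\min})\ge T_{\min}$. By (B6),

$$T_{\min}^2\ge\frac{\zeta}{4|\omega|}\max\{1,T_{\min}/M\},$$

and hence

$$\kappa\le C\min\{M,\ 1+|\omega|^{-1/2}\}.\tag{B7}$$

### 4. Density of almost periods

A *mode* is a pair $(m,b)$ with $m\in\mathcal M_b$ whose *weight* $\tau=1/(2\Lambda_bT_b)$ exceeds $1$. Its condition reads $\|m\cdot\omega t\|\le1/\tau$, and all other conditions are void. By the definitions and (B6),

$$\tau|m\cdot\omega|\le\frac1{T_b},\qquad \tau\le C|m|^{-\gamma}\frac{MT_b}{R(T_b)}.\tag{B8}$$

A family of modes is *independent* if its vectors $m$ are linearly independent. For a finite set $\mathcal P$ of modes, let $\Pi(\mathcal P)$ be the maximum of $\prod\tau|m|$ over independent subfamilies with at most $d-1$ members. The empty family is allowed.

The next lemma refines the usual pigeonhole bound for Bohr sets [14].

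**Lemma 2.** *Let $\mathcal P$ be a finite set containing all modes with $T_b<T$. Let $F\subset\mathcal P$ be an independent family of modes with $T_b\ge T$. Then*

$$\frac T{R(T)}\le C\kappa\,\frac{\Pi(\mathcal P)}{\prod_F\tau}.$$

*Proof.* Let $V$ consist of the $d$ coordinate unit vectors and the vectors $\tau m$ of the modes in $\mathcal P$. Define

$$D=\{y\in\mathbb R^d:|v\cdot y|\le1\text{ for all }v\in V\}.$$

Choose $v_1,\dots,v_d\in V$ to maximise $\Delta=|\det(v_1,\dots,v_d)|$. By Cramer's rule, every $v\in V$ is a combination of these with coefficients in $[-1,1]$. So $D$ contains $\{y:|v_i\cdot y|\le1/d\text{ for all }i\}$, and $\operatorname{vol}D\ge c/\Delta$.

By (B8), every $v\in V$ has a component of size at most $\kappa$ along $\omega/|\omega|$. Expanding the determinant along this direction and applying Hadamard's inequality gives $\Delta\le d\kappa\Pi(\mathcal P)$.

Now consider the sets $\omega t+D/2\subset\mathbb T^d$ for the integers $t\in[0,T]$. There are at least $T$ of them. Each has measure $2^{-d}\operatorname{vol}D$, because $D\subset[-1,1]^d$. By (B8), all of them lie in

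$$\{\theta:\|m\cdot\theta\|\le2/\tau\text{ for all modes in }F\}.$$

As $F$ is independent, this set has measure at most $\prod_F(4/\tau)$. Some point is therefore covered at least $cT\operatorname{vol}D\prod_F\tau$ times.

Any two of the corresponding integers satisfy $\omega(t-t')\in D+\mathbb Z^d$, so $t-t'$ meets the conditions of all modes in $\mathcal P$. The remaining conditions hold because $|t-t'|\le T$. These integers thus form an admissible set of the required size. ∎

Put $Z=\sup_{T>0}MT/R(T)$.

**Lemma 3.** *Let $Y=C\kappa M$, with $C$ sufficiently large.*

*(a) If $\gamma\ge2^{d-1}$, then $Z\le Y^{2^{d-1}}$.*

*(b) If $d\ge2$ and $g<\gamma<2g$, where $g=2^{d-2}$, then $Z\le Y^{g\gamma/(\gamma-g)}$.*

*Proof.* Fix $T$, and let $\mathcal P$ be the set of modes with $T_b<T$. Take a family $(m_1,b_1),\dots,(m_k,b_k)$ attaining $\Pi(\mathcal P)$, with weights $\tau_1,\dots,\tau_k$. Here $k\le d-1$, and we order the family so that $T_{b_1}\le\dots\le T_{b_k}$. Define

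$$Z_i=Y\prod_{j\le k}|m_j|\prod_{j\le i}\tau_j\qquad(0\le i\le k).$$

Lemma 2 with $F=\emptyset$ gives $MT/R(T)\le Z_k$.

Next apply Lemma 2 at time $T_{b_i}$, with the same $\mathcal P$ and with $F$ consisting of the modes $i,\dots,k$. Together with (B8), this gives

$$\tau_i\le|m_i|^{-\gamma}Z_{i-1},\qquad\text{and hence}\qquad Z_i\le|m_i|^{-\gamma}Z_{i-1}^2 .\tag{B9}$$

Iterating, $Z_i\le Z_0^{2^i}\prod_{j\le i}|m_j|^{-\gamma2^{i-j}}$. Since $|m_j|\ge1$,

$$Z_i\le\Big(Y\prod_{j>i}|m_j|\Big)^{2^i}\quad\text{whenever }2^i\le\gamma.\tag{B10}$$

Taking $i=k$ gives the bound in (a). It also gives the bound in (b) if $k\le d-2$.

In the remaining case of (b), $k=d-1$, and (B10) gives $Z_{k-1}\le(Y|m_k|)^g$. Since $\tau_k>1$, (B9) implies $|m_k|^\gamma\le Z_{k-1}$, so $|m_k|\le Y^{g/(\gamma-g)}$. Then $Z_k\le Y^{2g}|m_k|^{2g-\gamma}\le Y^{g\gamma/(\gamma-g)}$. ∎

### 5. Growth along almost periods

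**Lemma 4.** *If $\zeta$ is small enough, depending only on $d,\alpha,\gamma$, and $Z<\infty$, then $\rho\ge1/(2Z)$.*

*Proof.* The constants in this proof do not depend on $\zeta$. Put

$$E(t,t')=|W(t+t')-W(t)-W(t')|,\qquad \phi_b(t)=\min\{t/T_b,1\}.$$

Suppose that $t,t'\ge0$ are each a sum of at most three elements of $\mathcal B$. Then $\|m\cdot\omega t\|\le6\Lambda_bT_b\phi_b(t)$ for $m\in\mathcal M_b$, and likewise for $t'$. In $E$, the linear term of (B3) cancels and each $G_b$ contributes a second difference. Applying (B5) twice and then (B6),

$$E(t,t')\le C\zeta\sum_bH_b^{\gamma-\alpha}\,U(T_b)\,\phi_b(t)\,\phi_b(t').\tag{B11}$$

As $Z<\infty$, both $R$ and $\mathcal B$ are unbounded. Since $\mathcal B$ is closed, we can define

$$L_0=\min\{T:R(T)\ge M\},\qquad L_{i+1}=\min\big(\mathcal B\cap[2L_i,\infty)\big).$$

We claim that

$$U(T)\le2^i\quad\text{for }T<L_i.\tag{B12}$$

This is clear for $i=0$. The diameter of an admissible set belongs to $\mathcal B$, so if it is less than $L_{i+1}$, it is less than $2L_i$. Such a set splits into two admissible sets of diameter less than $L_i$, and the claim follows by induction.

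By minimality of $L_0$, some admissible set of $M$ points in $[0,L_0]$ contains both endpoints. In particular, $L_0\in\mathcal B$ and $L_0\ge1$. By (B2), one of its points $t$ has $W(t)>1$. Using (B1),

$$W(L_0)\ge1-E(t,L_0-t),$$

$$W(L_{i+1})\ge2W(L_i)-E(L_i,L_i)-E(2L_i,L_{i+1}-2L_i).$$

Equation (B11) applies to all these errors. Dividing by $2^{i+1}$ and summing, we find for every $j$ that

$$2^{-j}W(L_j)\ge1-C\zeta\sum_bH_b^{\gamma-\alpha}X_b,$$

where

$$X_b=U(T_b)\Big[\phi_b(L_0)^2+\sum_{i\ge0}2^{-i}\phi_b(L_i)\phi_b(L_{i+1})\Big].$$

To bound $X_b$, let $k$ be the least index with $T_b<L_k$. Then $U(T_b)\le2^k$ by (B12), and $\phi_b(L_i)\le2^{i-k+1}$ for $i<k$. The first term contributes at most $2$ to $X_b$. The terms with $i\ge k-1$ contribute at most $\sum_{i\ge k-1}2^{k-i}=4$. Those with $i\le k-2$ contribute at most $\sum_{i\le k-2}2^{i-k+3}\le4$. Thus $X_b\le10$.

By (B4), a small enough $\zeta$ now gives $W(L_j)\ge2^{j-1}$ for all $j$. On the other hand, (B12) gives $2^j\ge R(T)/M\ge T/Z$ for all $T<L_j$. Hence $W(L_j)/L_j\ge1/(2Z)$, and the left side tends to $\rho$. ∎

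### 6. Proof of Theorems 1 and 4(b)

For Theorem 1, choose $2^{d-1}<\gamma<\alpha$. Lemmas 3(a) and 4 give $\kappa M\ge c\rho^{-1/2^{d-1}}$. By (B7) and $M\le CJ$,

$$J^2\ge c\rho^{-1/2^{d-1}}\qquad\text{and}\qquad\big(1+|\omega|^{-1/2}\big)J\ge c\rho^{-1/2^{d-1}}.$$

These are the two bounds contained in $1/J\le C\Phi$.

For Theorem 4(b), choose $g<\gamma<\alpha$. Lemmas 3(b) and 4, together with $Y\le CJ^2$, give $1/J\le C\rho^{1/(2g)-1/(2\gamma)}$. It remains to take $\gamma$ close to $\alpha$. ∎

## Appendix C: Derivation of the examples

As in Poincaré's example [11], we add ever slower tones whose integrals are nonnegative. For $a,\lambda>0$,

$$\int_0^ta\sin(2\pi\lambda t')\,dt'=\frac{a\sin^2\pi\lambda t}{\pi\lambda}\ge\frac a\lambda\|\lambda t\|^2.\tag{C1}$$

### 1. A relay of tones

**Lemma 5.** *Suppose that $W(t)\ge\rho t+\sum_{k=1}^\ell(a_k/\lambda_k)\|\lambda_kt\|^2$ for $t\ge0$, with $a_k,\lambda_k>0$. Put $\sigma_k=(a_k\lambda_k)^{-1/2}$. Then*

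$$J\le C_\ell\,\sigma_1\Big(1+\frac{\lambda_\ell}\rho\Big)\prod_{k<\ell}(1+\lambda_k\sigma_{k+1}).$$

*Proof.* Let $w_k(t)=\exp(-a_k\|\lambda_kt\|^2/\lambda_k)$. On any interval of length $1/\lambda_k$, this is at most the sum of two Gaussians of height $1$ and width $\sigma_k$. Let $I_k$ be the supremum of $\int w_1\cdots w_k$ over such intervals. Then $I_1\le C\sigma_1$.

Cut an interval of length $1/\lambda_{k+1}$ into cells of length $1/\lambda_k$, the last possibly shorter. The suprema of $w_{k+1}$ over these cells sum to at most $C(1+\lambda_k\sigma_{k+1})$. Hence $I_{k+1}\le C(1+\lambda_k\sigma_{k+1})I_k$. Finally,

$$J\le I_\ell\sum_{j\ge0}e^{-\rho j/\lambda_\ell}\le I_\ell(1+\lambda_\ell/\rho).\qquad∎$$

### 2. Proof of Theorem 2

Put $\Omega_*=\max\{\Omega,\rho^{1/2^{d-1}}\}$. Choose rationally independent frequencies with

$$\Omega_*<\omega_1<2\Omega_*,\qquad\rho^{2^{k-d}}<\omega_k<2\rho^{2^{k-d}}\quad(2\le k\le d).$$

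Apply Lemma 5 with $\lambda_k=\omega_k$ and $a_k=a_0$. We have $\sigma_1\le C\Omega_*^{-1/2}$. The factor containing $\lambda_1$ is at most $C\Omega_*\rho^{-1/2^{d-1}}$, and all other factors are bounded. Thus $J\le C\Omega_*^{1/2}\rho^{-1/2^{d-1}}=C/\Phi$. ∎

### 3. Proof of Theorem 3

The inequality $\beta\ge1/2^{d-1}$ follows from Theorem 1 with $\Omega=\min\{1,|\omega|\}$.

For the example, put $n=d-1$. For $j\ge1$, let $O_j$ be the set of $\nu\in\mathbb R^d$ for which there are $m_1,\dots,m_n\in\mathbb Z^d$ and $\delta>0$ satisfying

$$\delta^{2^k}<m_k\cdot\nu<2\delta^{2^k}\quad(1\le k\le n),\qquad\delta\le a^j,$$

where $a=n^{-1}\exp(-j-\max_k|m_k|^2)$.

This set is open. To see that it is dense, note that any vector can be approximated by a real multiple of a nonzero integer vector. Choose independent $m_1,\dots,m_n\in\mathbb Z^d$ orthogonal to that integer vector. A small perturbation then gives the numbers $m_k\cdot\nu$ any prescribed small values.

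By Baire's theorem, the rationally independent vectors in $\bigcap_jO_j$ form a dense $G_\delta$. For such a $\nu$, choose $m_{j,k}$, $\delta_j$ and $a_j$ as in the definition of $O_j$, and set

$$f(\theta)=\sum_{j\ge1}a_j\sum_{k=1}^n\sin(2\pi m_{j,k}\cdot\theta).$$

This series converges uniformly on every complex strip. So $f$ is analytic, has mean zero, and satisfies $\sup|f|\le1$.

By (C1), every term has a nonnegative integral, so we may keep only the $j$-th group in Lemma 5. At $\rho=\delta_j^{2^n}$ this gives

$$J\le Ca_j^{-n/2}\delta_j^{-1}\le C\delta_j^{-1-n/(2j)},$$

where $C$ depends on $As$ and $d$ but not on $j$. Letting $j\to\infty$ and using Eq. (4) yields $\beta\le1/2^n$. ∎

### 4. Proof of Theorem 4(a)

Let $Q$ be a large integer. For $d\ge2$, put $\rho=Q^{\alpha-2^d}$ and

$$f(\theta)=a_0\Big[\sum_{k=1}^d\sin2\pi\theta_k+Q^{-\alpha}\sin2\pi(\theta_1-Q\theta_2)\Big].$$

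A small $a_0=a_0(d,\alpha)$ ensures $\|f\|_\alpha\le1$. Choose rationally independent numbers $\omega_2,\dots,\omega_d,\lambda$ with

$$Q^{-2^{k-1}}<\omega_k<2Q^{-2^{k-1}},\qquad\rho<\lambda<2\rho,$$

and set $\omega_1=Q\omega_2+\lambda$. Then $\omega$ is rationally independent, and $1/Q<\omega_1<4/Q$.

Apply Lemma 5 to the $d+1$ frequencies $\omega_1,\dots,\omega_d,\lambda$. We have $\sigma_{k+1}\le CQ^{2^{k-1}}$ for $1\le k\le d$, so every factor other than $\sigma_1$ is bounded. Hence

$$J\le CQ^{1/2}=C\rho^{-1/(2^{d+1}-2\alpha)}.$$

For $d=1$, take $f(\theta)=a_0[Q^{-\alpha}\sin2\pi Q\theta+\sin2\pi\theta]$ and $\omega=\rho=Q^{-2}$. Lemma 5 with frequencies $1/Q$ and $1/Q^2$ gives $J\le CQ^{(1+\alpha)/2}=C\rho^{-(1+\alpha)/4}$. ∎
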